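# A Square-Root Threshold for Bounded Viscosity Iterates with Nonexpansive Semigroups at the Critical Coefficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen and Hu studied a viscosity iteration for a nonexpansive semigroup, a variational inequality, a system of variational inequalities and an equilibrium problem, under the condition $\gamma<\theta\bar\gamma$. We consider the endpoint $\gamma=\theta\bar\gamma$, with a bounded constraint set and a self-adjoint strongly positive operator. Take any admissible control sequences with nonincreasing weights $\alpha_n$, nondecreasing averaging times $t_n$ and $\liminf n\alpha_n^2<\infty$. We construct an infinite-dimensional example in which the limiting variational inequality has exactly one solution, but the iterates do not converge even weakly. Conversely, if $\log t_n$ changes by $o(\alpha_n^2)$ per step and the other controls change by $o(\alpha_n^3)$, then every weak cluster point is a solution. For $\alpha_n=n^{-a}$ and $t_n=n^b$, with $0<a<1$, $b>0$ and the other controls constant, this conclusion holds for all data exactly when $a<1/2$.

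*Keywords:* Nonexpansive semigroup; Viscosity iteration; Hierarchical fixed point problem; Weak convergence; Counterexample

2020 Mathematics Subject Classification: 47H09; 47H20; 47J25

## 1 Introduction

In what follows $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. A mapping $A$ is $\nu$-inverse strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\nu\|Ax-Ay\|^2$ on its domain. We work with the following data.

(1) $\Im=\{T(s):s\ge0\}$ is a strongly continuous semigroup of nonexpansive mappings of $H$. Its common fixed point set is $F(\Im)$, and its means are
$$M_tx=\frac1t\int_0^tT(s)x\,ds .$$

(2) $A,B_1,B_2:C\to H$ are inverse strongly monotone with constants $\nu_0,\nu_1,\nu_2>0$, and $0<\mu_i<2\nu_i$ for $i=1,2$. The solution set of the variational inequality for $A$ is $VI(C,A)$. The system of variational inequalities for $B_1,B_2$ is represented by $\Psi=\operatorname{Fix}Q$, where $Q=P_C(I-\mu_1B_1)P_C(I-\mu_2B_2)$.

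(3) $F,h$ are bifunctions as in [1, Lemma 2.2], with equilibrium set $EP(F,h)$ and resolvents $T_r$. We use only the properties of $T_r$ recalled in Section 2.

(4) $\phi:H\to H$ is nonexpansive. The linear operator $D$, called $T$ in [1], is bounded and self-adjoint, with $\langle Dx,x\rangle\ge\bar\gamma\|x\|^2$ for some $\bar\gamma>0$. Also $0<\theta\le\|D\|^{-1}$ and $0<\gamma\le\theta\bar\gamma$.

We always suppose that $\Omega=F(\Im)\cap EP(F,h)\cap VI(C,A)\cap\Psi$ is nonempty. The iteration of Wen and Hu [1] is
$$
\begin{cases}
y_n=S_nx_n,\qquad S_n=(\delta_nI+(1-\delta_n)Q)\,P_C(I-\lambda_nA)\,T_{r_n},\\
w_n=\alpha_n\gamma\phi(x_n)+(I-\alpha_n\theta D)y_n,\\
x_{n+1}=\beta_nx_n+(1-\beta_n)M_{t_n}w_n .
\end{cases}\tag{1.1}
$$
Put
$$\Delta_{n,k}=|\alpha_n-\alpha_k|+|\beta_n-\beta_k|+|\delta_n-\delta_k|+|r_n-r_k|+|\lambda_n-\lambda_k| .$$
We call the control sequences *admissible* if

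- (C1) $\alpha_n\in(0,1]$ and $\beta_n,\delta_n\in[0,1]$ all tend to $0$, and $\sum\alpha_n=\infty$;
- (C2) $\inf r_n>0$ and $0<\inf\lambda_n\le\sup\lambda_n<2\nu_0$;
- (C3) $\sum\Delta_{n,n+1}<\infty$;
- (C4) $\inf t_n>0$ and $|t_n-t_{n-1}|/t_n=o(\alpha_n)$.

These are the conditions of [1, Theorem 3.1], together with a lower bound on $t_n$. The proof given there uses $t_n\to\infty$, a case which (C4) allows. The target of the iteration is
$$\Sigma=\{p\in\Omega:\langle Gp,z-p\rangle\ge0\ \ \forall z\in\Omega\},\qquad G=\theta D-\gamma\phi .$$
For $\gamma<\theta\bar\gamma$ this set is a point, and the conclusion of [1] is strong convergence to it. For $\gamma=\theta\bar\gamma$ the operator $G$ is still monotone, and $\Sigma\ne\emptyset$ if $C$ is bounded. It is therefore natural to ask whether (1.1) still finds $\Sigma$.

The endpoint contains the hierarchical fixed point iteration
$$x_{n+1}=\alpha_nVx_n+(1-\alpha_n)Ux_n\tag{1.2}$$
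with $V$ nonexpansive and $U$ averaged. For relaxed forms of (1.2), Moudafi [2] and Yao and Liou [3] identify the limit as a solution under a hypothesis on the iterates themselves: $\|x_{n+1}-x_n\|$ must be negligible compared with the weight of $V$. Marino and Xu [4] add a contraction to the scheme. For convex minimization, Ogura and Yamada [5], Cabot [6] and Solodov [7] work in finite dimensions. Attouch, Czarnecki and Peypouquet [8] work in Hilbert space, under a summability condition that ties the steps to the growth of a penalty function. We know of no earlier sharp condition on the controls alone in infinite dimensions.

In this paper we give such a condition for regular control sequences. Theorem 3.1 shows that bounded iterates cluster only in $\Sigma$ when the controls vary slowly. Theorem 3.2 gives the matching counterexample, and also shows that strong convergence can fail for every admissible choice of controls. Under the regularity assumptions of Corollary 3.3, the exact criterion is $n\alpha_n^2\to\infty$. In particular, the customary square-summable weights lie on the wrong side of the threshold.

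The scale $\sqrt n$ is that of a random walk. Its connection with averaged iterations and shift operators is due to Baillon and Bruck [9] and Cominetti, Soto and Vaisman [10]. Constructing an orbit in stages, with new directions at each stage, is familiar from Genel and Lindenstrauss [11] and Hundal [12]. See Bauschke and Tung [13] for a recent example concerning Cesàro means. Those examples converge weakly, whereas the one in Theorem 3.2(b) does not.

## 2 Preliminaries

We write $a^+=\max\{a,0\}$ and $a^-=(-a)^+$. A mapping $U$ is *averaged*, with constant $c>0$, if
$$\|Ux-Ux'\|^2\le\|x-x'\|^2-c\|(x-Ux)-(x'-Ux')\|^2 .\tag{2.1}$$
Adding these inequalities shows that a finite composition of averaged mappings is averaged, with a constant depending only on those of the factors. It also shows that, if the factors have a common fixed point, every fixed point of the composition is fixed by each factor.

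We use Browder's demiclosedness principle: if $U$ is nonexpansive, $x_n\rightharpoonup z$ and $x_n-Ux_n\to0$, then $Uz=z$.

By [14] (see [1, Lemmas 2.2 and 2.3]), the mapping $T_r:H\to C$ satisfies (2.1) with $c=1$. Moreover $\operatorname{Fix}T_r=EP(F,h)$ and $\|T_rx-T_{r'}x\|\le|1-r'/r|\,\|T_rx-x\|$.

Since $D$ is self-adjoint, $\|I-\alpha\theta D\|\le1-\alpha\gamma$ for $0\le\alpha\le1$. Hence $I-G$ is nonexpansive, that is,
$$2\langle Gx-Gx',x-x'\rangle\ge\|Gx-Gx'\|^2 .\tag{2.2}$$
Thus $\Sigma=\operatorname{Fix}P_\Omega(I-G)$ is nonempty when $C$ is bounded. In that case $\{x_n\}$ is bounded too. Indeed $y_n\in C$, which gives $\|x_{n+1}-p\|\le(\alpha_n+\beta_n)\|x_n-p\|+O(1)$ for $p\in\Omega$.

For $w,w'\in H$ put $d(s)=T(s)w'-T(s)w$ and $\bar d=M_tw'-M_tw$. Then
$$\frac1t\int_0^t\|d(s)-\bar d\|^2ds=\frac1t\int_0^t\|d(s)\|^2ds-\|\bar d\|^2\le\|w'-w\|^2-\|\bar d\|^2 .\tag{2.3}$$

**Lemma 2.1.** *For admissible controls, the mappings $S_n$ fix each point of $\Omega$ and satisfy (2.1) with a common constant $c$. On each bounded set, $\|S_nx-S_kx\|=O(\Delta_{n,k})$. If $z_j\rightharpoonup z$, $n_j\to\infty$ and $z_j-S_{n_j}z_j\to0$, then $z\in EP(F,h)\cap VI(C,A)\cap\Psi$.*

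*Proof.* The mapping $I-\lambda A$ is averaged with constant $(2\nu_0-\lambda)/\lambda$, and similarly for $I-\mu_iB_i$. By convexity of $\|\cdot\|^2$, the mapping $\delta I+(1-\delta)Q$ is averaged with the constant of $Q$. This proves the first assertion. The second follows from the estimate for $T_r$ and the Lipschitz continuity of $A$.

By (C2) and (C3), $r_n\to r>0$ and $\lambda_n\to\lambda\in(0,2\nu_0)$. So $S_n\to QP_C(I-\lambda A)T_r$ uniformly on bounded sets. Demiclosedness gives the last assertion. $\square$

The next lemma is a quantitative relative of the lemma of Shimizu and Takahashi [15].

**Lemma 2.2.** *Let $p\in F(\Im)$ and $\ell=\|w-p\|^2-\|M_tw-p\|^2$. Then*
$$\|w-p\|^2-\|T(t/2)w-p\|^2\le2\ell,\qquad \|T(s)M_tw-M_tw\|\le16\sqrt{2\ell}\quad(0\le s\le4t).$$

*Proof.* Put $m=M_tw$. Since $\|T(s)w-p\|$ is nonincreasing,
$$\|m-p\|^2\le\tfrac12\|w-p\|^2+\tfrac12\|T(t/2)w-p\|^2 ,$$
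which is the first inequality. For $s,\tau\in[0,t/2]$,
$$\|T(s)m-m\|\le\|m-T(\tau)w\|+\|T(s+\tau)w-m\| .$$
Average over $\tau$ and apply (2.3) to $p$ and $w$. This gives $\|T(s)m-m\|\le2\sqrt{2\ell}$. The left side is subadditive in $s$, so the second inequality follows. $\square$

The means $M_t$ need not be averaged. The following one-sided estimate takes the place of that property.

**Lemma 2.3.** *Let $p\in F(\Im)$ and $t>0$. Suppose that both $z=w$ and $z=w'$ satisfy*
$$\|z-p\|\le R,\qquad \|z-p\|^2-\|T(t/2)z-p\|^2\le L,\qquad \sup_{s\le2t}\|T(s)z-z\|^2\le L .$$
*Put $\pi=\|w-w'\|^2-\|M_tw-M_tw'\|^2$. Then for $0\le s\le s'\le2t$,*
$$\langle T(s')w'-T(s)w',\,w'-w\rangle\le56L+32R\sqrt\pi .$$

*Proof.* Divide $[s,s']$ into eight equal parts. It then suffices to prove the bound $7L+4R\sqrt\pi$ when $u=s'-s\le t/4$. For $\tau\in[0,t/4]$ put
$$b=T(s+u)w'-T(s)w',\qquad a=T(\tau+u)w-T(\tau)w,\qquad a'=T(\tau+u)w'-T(\tau)w' .$$
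Each of these vectors has norm at most $\sqrt L$. Nonexpansiveness of $T(u)$ gives
$$\langle b-a,T(s)w'-T(\tau)w\rangle\le0,\qquad\langle a',T(\tau)w'-p\rangle\le0 .$$
Moreover,
$$-2\langle a,T(\tau)w-p\rangle=\|T(\tau)w-p\|^2-\|T(\tau+u)w-p\|^2+\|a\|^2\le2L .$$
Replacing the orbit points in these inner products by $w$ and $w'$, we get
$$\langle b-a,w'-w\rangle\le4L,\qquad\langle a',w'-p\rangle\le L,\qquad-\langle a,w-p\rangle\le2L .$$
Therefore $\langle b,w'-w\rangle\le7L+R\|a'-a\|$. Now $a'-a=d(\tau+u)-d(\tau)$. By (2.3), the average of its norm over $\tau\in[0,t/4]$ is at most $4\sqrt\pi$. $\square$

**Lemma 2.4.** *Let $0<c\le1$ and $\kappa_n\in[0,1]$ with $\kappa_n\to1$. Let $a_n\ge0$, $a_n\to0$ and $\sum a_n=\infty$. Then every solution of*
$$\zeta_{n+1}=\zeta_n+\kappa_nc(-\zeta_n-\eta)^+-a_n\tag{2.4}$$
*tends to $-\eta$. If $\{\xi_n\}$ satisfies (2.4) with $\ge$ in place of equality and $\xi_i\ge\zeta_i$, then $\xi_n\ge\zeta_n$ for all $n\ge i$.*

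*Proof.* Since $\sum a_n=\infty$, the number $s_n=-\zeta_n-\eta$ eventually becomes nonnegative. From then on $s_{n+1}=(1-\kappa_nc)s_n+a_n$, so $s_n\to0$. The comparison holds because the right side of (2.4) is nondecreasing in $\zeta_n$. $\square$

## 3 Main results

**Theorem 3.1.** *Let $0<\gamma\le\theta\bar\gamma$, and let $\{x_n\}$ be generated by (1.1) with admissible controls satisfying*
$$\Delta_{n,n+1}=o(\alpha_n^3),\qquad\frac{|t_n-t_{n-1}|}{t_n}=o(\alpha_n^2).\tag{3.1}$$
*Suppose that $\Sigma\ne\emptyset$ and that $\{x_n\}$ is bounded; both hold if $C$ is bounded. Then every weak cluster point of $\{x_n\}$ belongs to $\Sigma$. In particular, if $\Sigma=\{p\}$, then $x_n\rightharpoonup p$.*

*Proof.* Fix $p\in\Sigma$ and put $g=Gp$, $v_n=x_n-y_n$ and $m_n=M_{t_n}w_n$. All indices below are large. The letter $K$ denotes constants independent of the indices and of the integer $\Lambda$ introduced later. Define
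$$
\begin{aligned}
\ell_n&=\big(\|x_n-p\|^2-\|y_n-p\|^2\big)+\big(\|w_n-p\|^2-\|m_n-p\|^2\big)+\beta_n\|x_n-m_n\|^2,\\
L_n&=\ell_n+\ell_{n-1}+\alpha_n^2,\qquad e_n=\|Gx_n-g\|^2+2|\langle g,x_n-p\rangle| .
\end{aligned}
$$
The three terms of $\ell_n$ are nonnegative, and $\|v_n\|^2\le K\ell_n$ by Lemma 2.1. Also
$$w_n-y_n=-\alpha_nGx_n+\alpha_n\theta Dv_n .\tag{3.2}$$

*First, we prove an energy inequality.* We have $\|x_n-m_{n-1}\|^2\le\ell_{n-1}$ and $t_n\le2t_{n-1}$. Lemma 2.2, applied to $w_{n-1}$, and (3.2) therefore give
$$\|w_n-x_n\|^2+\sup_{s\le2t_n}\|T(s)w_n-w_n\|^2+\|x_{n+1}-x_n\|^2\le KL_n .\tag{3.3}$$
Consider a subsequence along which $L_n\to0$. By (3.3), Lemma 2.1, $\inf t_n>0$ and demiclosedness, its weak cluster points lie in $\Omega$. Since $p\in\Sigma$, we get $\langle g,x_n-p\rangle^-\to0$ along it. Treating separately the indices with $\ell_n+\ell_{n-1}\ge\sqrt{\alpha_n}$ and the remaining ones, we obtain
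$$4\alpha_n\langle g,x_n-p\rangle^-\le\tfrac1{16}(\ell_n+\ell_{n-1})+o(\alpha_n).\tag{3.4}$$

The last line of (1.1) yields the identity
$$\|x_{n+1}-p\|^2-\|x_n-p\|^2=(1-\beta_n)\big(-\ell_n+\|w_n-p\|^2-\|y_n-p\|^2\big).\tag{3.5}$$
By (3.2) and (2.2),
$$
\begin{aligned}
\|w_n-p\|^2-\|y_n-p\|^2&\le-2\alpha_n\langle Gx_n,x_n-p\rangle+K\alpha_n\|v_n\|+K\alpha_n^2\\
&\le-\alpha_ne_n+4\alpha_n\langle g,x_n-p\rangle^-+\tfrac12\ell_n+K\alpha_n^2 .
\end{aligned}
$$
Since $\beta_n\le1/2$, it follows from (3.4) that the bounded sequence $E_n=\|x_n-p\|^2+\ell_{n-1}/16$ satisfies
$$E_{n+1}\le E_n-\tfrac18\ell_n-\tfrac12\alpha_ne_n+o(\alpha_n).\tag{3.6}$$

*Next, we compare two iterates.* Let $1/2\le t_n/t_k\le2$, and put
$$t=\min\{t_n,t_k\},\qquad\vartheta_{n,k}=1-\frac{t}{\max\{t_n,t_k\}},$$
$$\pi_{n,k}=\|v_n-v_k\|^2+\|w_n-w_k\|^2-\|M_tw_n-M_tw_k\|^2 .$$
We claim that, for some constant $c'>0$,
$$\|x_{n+1}-x_{k+1}\|^2\le\|x_n-x_k\|^2-c'\pi_{n,k}+K\big(\Delta_{n,k}+\vartheta_{n,k}^2+\vartheta_{n,k}(L_n+L_k)\big),\tag{3.7}$$
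$$\|x_{n+1}-x_k\|^2\le\|x_n-x_k\|^2+K\big(L_n+L_k+\sqrt{\pi_{n,k}}+\alpha_n\sqrt{e_n}+\alpha_n\sqrt{e_k}\big).\tag{3.8}$$
By Lemma 2.2 and (3.3), Lemma 2.3 applies to $w_n$ and $w_k$, in either order, with $L=K(L_n+L_k)$.

To prove (3.7), assume by symmetry that $t=t_n$. We have
$$\|w_n-w_k\|\le\alpha_n\gamma\|x_n-x_k\|+(1-\alpha_n\gamma)\|S_nx_n-S_nx_k\|+K\Delta_{n,k}.$$
Convexity and Lemma 2.1 then give
$$\|w_n-w_k\|^2\le\|x_n-x_k\|^2-\tfrac c2\|v_n-v_k\|^2+K\Delta_{n,k}.$$
Next, $m_k=M_tw_k+\vartheta_{n,k}b$, where $b$ is an average of increments $T(s')w_k-T(s)w_k$ with $0\le s\le t\le s'\le t_k$. By (3.3), both $b$ and $(M_tw_k-M_tw_n)-(w_k-w_n)$ have norm at most $K\sqrt{L_n+L_k}$. So Lemma 2.3 gives
$$\|m_k-m_n\|^2\le\|M_tw_k-M_tw_n\|^2+K\vartheta_{n,k}\big(L_n+L_k+\sqrt{\pi_{n,k}}\big).$$
We also have
$$\|x_{n+1}-x_{k+1}\|^2\le\beta_n\|x_n-x_k\|^2+(1-\beta_n)\|m_n-m_k\|^2+K\Delta_{n,k}.$$
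Combine the last three inequalities and absorb $K\vartheta_{n,k}\sqrt{\pi_{n,k}}$ by Young's inequality. This proves (3.7).

To prove (3.8), write
$$x_{n+1}-x_n=(1-\beta_n)\big[(m_n-w_n)+(w_n-y_n)-v_n\big].$$
In view of (3.3), it suffices to bound from above the inner product of each of the three terms with $x_n-x_k$. Lemma 2.3 and (3.3) give
$$\langle m_n-w_n,x_n-x_k\rangle\le K\big(L_n+L_k+\sqrt{\pi_{n,k}}\big).$$
By (3.2) and the boundedness of $\{e_n\}$,
$$\langle w_n-y_n,x_n-x_k\rangle\le K\big(\alpha_n\sqrt{e_n}+\alpha_n\sqrt{e_k}+L_n\big).$$
Finally, $2\langle v_n,x_n-p\rangle=\|x_n-p\|^2-\|y_n-p\|^2+\|v_n\|^2$ lies in $[0,K\ell_n]$. Hence
$$-\langle v_n,x_n-x_k\rangle=-\langle v_n,x_n-p\rangle+\langle v_k,x_k-p\rangle+\langle v_n-v_k,x_k-p\rangle\le K\big(\ell_k+\sqrt{\pi_{n,k}}\big).$$
This proves (3.8).

*Next, we show that*
$$\max_{0\le j\le\lceil1/\alpha_N\rceil}\|x_{N+j}-x_N\|\to0\qquad(N\to\infty).\tag{3.9}$$
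Fix an integer $\Lambda\ge1$, and put $\alpha=\alpha_N$, $J=\lceil1/\alpha\rceil$ and $W=\Lambda J^2$. By (3.1), $\alpha_{n+1}^{-2}-\alpha_n^{-2}\to0$. Thus $W=o(N)$, and $\alpha_n/\alpha\to1$ uniformly on $\mathcal I=[N-W,N+J]$. Using (3.1) again, we have
$$\Delta_{n,k}=o(\alpha^2),\qquad\vartheta_{n,k}=o(\alpha),$$
uniformly for $n,k\in\mathcal I$ with $|n-k|\le J$. Since $\alpha W\to\infty$, summation of (3.6) and the Cauchy–Schwarz inequality give
$$\sum_{n\in\mathcal I}L_n=o(\alpha W),\qquad\sum_{n\in\mathcal I}\sqrt{e_n}=o(W).\tag{3.10}$$

For $0\le j\le J$, apply (3.7) to the pairs $(k+j,k)$ with $N-W\le k<N$. The error terms add up to $o(\alpha^2W)=o(1)$, uniformly in $j$. Therefore
$$\sum_{k=N-W}^{N-1}\pi_{k+j,k}\le K,\qquad\|x_{N+j}-x_N\|^2\le\frac1W\sum_{k=N-W}^{N-1}\|x_{k+j}-x_k\|^2+o(1).\tag{3.11}$$
Now sum (3.8) over $n=k,\dots,k+j-1$ and average over $k$. By (3.10), the first part of (3.11) and the Cauchy–Schwarz inequality,
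$$\frac1W\sum_{k=N-W}^{N-1}\|x_{k+j}-x_k\|^2\le KJ\big(o(\alpha)+W^{-1/2}\big)=o(1)+K\Lambda^{-1/2}.$$
Since $\Lambda$ is arbitrary, (3.9) follows.

*Finally, we identify the cluster points.* By (3.9) and (3.5), $\ell_n\to0$. So every weak cluster point $z$ lies in $\Omega$. By (3.9) again, $E_{N+J}-E_N\to0$ and $\max_{j\le J}|e_{N+j}-e_N|\to0$. Summing (3.6) over $N\le n<N+J$ now gives $e_N\to0$.

It follows that $\langle g,z-p\rangle=0$. Demiclosedness, applied to $x\mapsto x-Gx+g$, gives $Gz=g$. Hence $\langle Gz,z'-z\rangle=\langle g,z'-p\rangle\ge0$ for every $z'\in\Omega$, and $z\in\Sigma$. $\square$

**Theorem 3.2.** *Let any admissible control sequences be given.*

*(a) There are data in a separable Hilbert space, with $C$ a ball, $D=I$, $\gamma=\theta=\bar\gamma=1$, $\Omega$ a line segment and $\Sigma=\{0\}$, for which the sequence (1.1) with $x_1=0$ does not converge strongly.*

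*(b) Suppose also that $\{\alpha_n\}$ is nonincreasing and*
$$\liminf_{n\to\infty}\ \alpha_n^2\sum_{i=1}^n\Big(\frac{t_i}{t_n}\Big)^2<\infty .\tag{3.12}$$
*Then such data can be chosen so that $\{x_n\}$ does not converge weakly and has a weak cluster point outside $\Sigma$.*

The idea is to use the viscosity term to build up a wide bump in $L^2(\mathbb R)$. The semigroup means then carry the bump far away. Under (3.12) it reaches a distant constraint so abruptly that the viscosity term cannot offset the resulting push.

*Proof.* Let $H=\mathbb R\oplus\bigoplus_{k\ge1}L^2(\mathbb R)$, with elements $x=(\xi,u^1,u^2,\dots)$, and let $q=(1,0,0,\dots)$. Let $T(s)$ keep $\xi$ fixed and translate every $u^k$ to the right by $s$. Then $F(\Im)=\mathbb Rq$. Take
$$\phi(x)=x-q,\qquad F=h=0,\qquad A=B_2=0,\qquad B_1=\nabla f,\qquad\mu_1=1 ,$$
where $f$ will be a convex function with $1$-Lipschitz gradient. Such a gradient is $1$-inverse strongly monotone by the Baillon–Haddad theorem. Note that $G\equiv q$.

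As long as the projections onto $C$ have no effect, (1.1) reads
$$x_{n+1}=\mathcal L_nx_n-\kappa_nM_{t_n}\nabla f(x_n)-a_nq,\tag{3.13}$$
where
$$\mathcal L_n=\beta_nI+(1-\beta_n)M_{t_n},\qquad\kappa_n=(1-\beta_n)(1-\alpha_n)(1-\delta_n),\qquad a_n=(1-\beta_n)\alpha_n .$$
Each step of (3.13) is a nonexpansive mapping. We call the solution with $x_1=0$ the *orbit of $f$*. On $L^2(\mathbb R)$, the Fourier multipliers of $\mathcal L_n$ have moduli with upper limit less than $1$ at each nonzero frequency. Hence
$$\|\mathcal L_n\cdots\mathcal L_iu\|\to0\quad(n\to\infty)\qquad\text{for all }i\text{ and all }u\in L^2(\mathbb R).\tag{3.14}$$

The function $f$ will be a sum of *penalties* $\frac c2(l(x)^+)^2$, where
$$l(x)=-\xi+\langle u^k,e\rangle-b,\qquad\|e\|\le1,\quad b>0 .$$
Their weights $c$ will add up to at most $1/2$. Then $\nabla f$ is $1$-Lipschitz and $\nabla f(0)=0$, so every orbit satisfies $\|x_n\|\le n$. At step $n$ a penalty adds its *impulse* $\kappa_nc\,l(x_n)^+\ge0$ to $\xi$, and subtracts the same multiple of $M_{t_n}e$ from $u^k$. The penalty is *inactive* if $l(x_n)\le0$.

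Put $\eta_k=4^{-k}$. The *$k$-th floor* is the penalty with $l=-\xi-\eta_k$; its weight is denoted by $c_k$. Let $f_0$ be the $0$-th floor, with $c_0=1/4$. By Lemma 2.4, its orbit tends to $-q$. Let $R_0\ge1$ bound the norm of this orbit. By the same lemma, every orbit considered below satisfies $\xi_n\ge-R_0$.

Put $\sigma_n=(\sum_{i\le n}t_i^2)^{1/2}$ and $J_n=\lceil\sigma_n/t_n\rceil$. In case (b), use (3.12) to choose $M$ such that
$$16\,\alpha_NJ_N\le M\tag{3.15}$$
for infinitely many $N$. In case (a), put $M=0$. Set $\rho=8R_0+2M+8$.

We construct $f_k$ from $f_{k-1}$ by adding at most three penalties which involve only $\xi$ and $u^k$. The orbit $\{x_n^{(k)}\}$ of $f_k$ will tend to $-\eta_kq$ in norm. Suppose that $f_{k-1}$ has been constructed, and write $\eta=\eta_k$ and $u=u^k$.

*First, we preserve the earlier stages.* Choose $n_k$, larger than all times used before, such that
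$$\|x_{n_k}^{(k-1)}+4\eta q\|\le\eta/2,\qquad a_n\le\kappa_nc_{k-1}\eta\quad(n\ge n_k).$$
All new weights will be at most $\varepsilon=\eta/(12n_k^2)$, which keeps the total weight below $1/2$. The new penalties change the gradient at $x$ by at most $6\varepsilon\|x\|$. Whichever of them are added, the new orbit therefore satisfies
$$\|x_n-x_n^{(k-1)}\|\le6\varepsilon n_k^2=\eta/2\qquad(n\le n_k).\tag{3.16}$$

In particular, $-5\eta\le\xi_{n_k}\le-3\eta$, and $(u^1,\dots,u^{k-1})$ has norm at most $\eta$ at time $n_k$. The $(k-1)$-th floor and the choice of $n_k$ keep $\xi_n\ge-5\eta$ for all $n\ge n_k$. Under these bounds, every earlier penalty other than that floor is inactive; this is immediate from their forms (3.17) and (3.20) below. By induction on $n$, the earlier components evolve under the contractions $\mathcal L_n$ alone, and those penalties remain inactive.

*Next, we build a bump.* Choose $m'>n_k$ such that
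$$\sum_{n=n_k}^{m'-1}a_n>(1+1/\varepsilon)\rho^2/\eta+2 ,$$
and add the $k$-th floor with weight $c_k=\min\{\varepsilon,1/m'\}$. Let $\{\zeta_n\}$ solve (2.4) with $c=c_k$ and $\zeta_{n_k}=-5\eta$. Choose $m\ge m'$ such that $-2\eta\le\zeta_n\le0$ for $n\ge m$. Lemma 2.4 then gives $\xi_n\ge-2\eta$ for $n\ge m$.

Let $\tau=\sum_{i<m}t_i$. Take any $W\ge8\tau$ and put $\psi=W^{-1/2}\mathbf 1_{[0,W]}$. Add, with weight $\varepsilon$, the *ramp*
$$l=-\xi-\frac\eta\rho\langle u,\psi\rangle-2\eta .\tag{3.17}$$
Let $P_n$ be its impulses, and put $\omega_n=(\eta/\rho)\sum_{i<n}P_i$. The operators $\mathcal L_i$ and $M_{t_i}$ are averages of translations. Hence
$$u_n=\omega_n\,\mathbb E\,T(Z_n)\psi\ge0$$
for a random variable $Z_n$ with values in $[0,\sum_{i<n}t_i]$. In particular, $\omega_n/2\le\langle u_n,\psi\rangle\le\omega_n$ for $n\le m$. The ramp and the $(k-1)$-th floor are inactive for $n\ge m$. We claim that
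$$\rho\le\omega:=\omega_m\le7\rho .\tag{3.18}$$

Since $l\le R_0\le\rho$ along the orbit, each increment of $\omega_n$ is at most $\varepsilon$. Thus $\omega_{n_k}\le1$. For $n_k\le n<m$ we have $l\le3\eta-\eta\omega_n/(2\rho)$, so the ramp is inactive once $\omega_n\ge6\rho$. This proves the upper bound.

Suppose now that $\omega_{m'}<\rho$. For $n_k\le n<m'$ we then have $l\ge-\xi_n-3\eta$. So the impulse of the $(k-1)$-th floor is at most $P_n/\varepsilon$. The impulse of the $k$-th floor is at most $1/m'$. Consequently
$$-1\le\xi_{m'}-\xi_{n_k}\le(1+1/\varepsilon)\rho^2/\eta+1-\sum_{n=n_k}^{m'-1}a_n<-1 ,$$
a contradiction. This proves (3.18) for every $W\ge8\tau$. In case (a) we take $W=8\tau$ and add no further penalty.

*Next, in case (b), we make the bump push $\xi$ above $1$.* Let $N>m$ be a large index satisfying (3.15). Put $J=J_N$, $\sigma=\sigma_N$ and $W=8\sigma$. By (C4), both $J$ and $\sigma$ tend to infinity with $N$, so we may assume that $W\ge8\tau$. Since $\{\alpha_n\}$ is nonincreasing,
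$$\sum_{n=N}^{N+16J-1}\alpha_n\le M .$$
By (C4) again, $t_n/t_N\to1$ uniformly on $[N,N+16J]$. Hence $\sigma_{N+16J}/\sigma\to1$.

For $n\ge m$ we may take $Z_n=Z_m+Y_m+\dots+Y_{n-1}$, with independent summands, where $0\le Y_i\le t_i$ and $\mathbb EY_i=(1-\beta_i)t_i/2$. For large $N$ it follows that
$$
\begin{aligned}
&\operatorname{Var}Z_n\le\tfrac14(\tau^2+\sigma_n^2)\le\sigma^2&&(m\le n\le N+16J),\\
&7\sigma\le\mathbb EZ_n-\mathbb EZ_N\le9\sigma&&(N+15J\le n\le N+16J).
\end{aligned}
$$
Put $d=\mathbb EZ_N+W$ and $\chi=T(d)\psi$. Then $\langle u_n,\chi\rangle=\omega_n\mathbb E\,\Theta(Z_n)$, where $\Theta(z)=(1-|z-d|/W)^+$. This function is $1/W$-Lipschitz, so $|\mathbb E\Theta(Z_n)-\Theta(\mathbb EZ_n)|\le1/8$ for $m\le n\le N+16J$. For $n<m$ we have $Z_n\le W/8$, and so $\Theta(Z_n)\le1/8$. We conclude that
$$\langle u_n,\chi\rangle\le\frac\omega8\quad(n\le N),\qquad\langle u_n,\chi\rangle\ge\frac{3\omega}4\quad(N+15J\le n\le N+16J).\tag{3.19}$$

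Add, with weight $\varepsilon$, the *barrier*
$$l=-\xi+\langle u,\chi\rangle-\omega/4 ,\tag{3.20}$$
and denote the components of the resulting orbit by $\tilde\xi_n$ and $\tilde u_n$. Since $\omega\ge8R_0$, (3.19) shows that the barrier is inactive up to time $N$. The orbit is therefore unchanged until then.

Let $I_n$ be the sum of the impulses of the barrier before time $n$. By induction on $n$, the difference $u_n-\tilde u_n$ is nonnegative, is supported in $[d,\infty)$ and has norm at most $I_n$. Indeed, the support condition and $d\ge W$ give $\langle\tilde u_n,\psi\rangle=\langle u_n,\psi\rangle\ge0$, so the ramp remains inactive after time $m$.

Suppose that $\tilde\xi_n\le1$ throughout $[N,N+16J]$. On this interval $\tilde\xi_n\ge-1+I_n-M$, so $I_n\le M+2$. By (3.19), at each of the last $J$ steps the barrier has
$$l\ge-1+\tfrac34\omega-(M+2)-\tfrac14\omega\ge\tfrac12\rho-M-3\ge1 .$$
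Thus $I_{N+16J}\ge\varepsilon J/2$, which exceeds $M+2$ when $N$ is large. Fix such an $N$. The contradiction shows that
$$\tilde\xi_n>1\quad\text{for some }n\in[N,N+16J].\tag{3.21}$$

*Next, we complete the induction.* The function $f_k$ is now defined in both cases. In case (b), $\langle\tilde u_n,\chi\rangle\le\langle u_n,\chi\rangle\to0$, so the barrier is eventually inactive. In both cases, then, only the $k$-th floor acts for large $n$. Lemma 2.4 and (3.14) give $x_n^{(k)}\to-\eta_kq$.

We also need a bound independent of $k$. For $n_k\le n<m$, every active penalty has $l\le-\xi_n$, so $\xi_n$ stays in $[-5\eta,0]$ up to time $m$. With (3.18), this gives $\|x_n^{(k)}\|\le7\rho+2$ for $n_k\le n\le m$. For $n\ge m$, the sequence $\zeta_nq$ solves (3.13) for $f_k$. Hence $\|x_n^{(k)}-\zeta_nq\|$ is nonincreasing, and
$$\|x_n^{(k)}\|\le8\rho\qquad(n\ge n_k).$$

*Finally, we pass to the limit.* Let $f=\lim f_k$, and let $\{x_n\}$ be its orbit. By (3.16),
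$$\|x_n-x_n^{(k)}\|\le\sum_{j>k}\eta_j/2=\eta_k/6\qquad(n\le n_{k+1}).$$
So $\|x_n\|\le9\rho$ for all $n$. Let $C$ be the closed ball of radius $9\rho$ about $0$. Since $\|x-\nabla f(x)\|\le\|x\|$, the projections in (1.1) have no effect, and $\{x_n\}$ is the sequence (1.1).

Here $\Psi=C\cap f^{-1}(0)$, and $f(\xi q)=0$ exactly when $\xi\ge0$. Therefore
$$\Omega=\{\xi q:0\le\xi\le9\rho\},\qquad\Sigma=\{0\}.$$
By construction, $x_{n_k}\to0$. On the other hand, $\|x_m\|\ge\rho/2-1$ at the time $m$ of every stage. This proves (a). In case (b), (3.21) gives $\langle x_n,q\rangle>1/2$ infinitely often, so there is also a nonzero weak cluster point. $\square$

We say that admissible controls have the *selection property* if, for all data with $C$ bounded and $\gamma=\theta\bar\gamma$, and for every $x_1$, all weak cluster points of (1.1) lie in $\Sigma$.

**Corollary 3.3.** *Let the controls be admissible, with $\{\alpha_n\}$ nonincreasing and $\{t_n\}$ nondecreasing. Suppose that the successive differences of $\log\alpha_n$ and $\log t_n$ are $O(1/n)$, and that those of $\beta_n,\delta_n,r_n,\lambda_n$ are $O(n^{-3/2})$. Then the selection property holds if and only if*
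$$n\alpha_n^2\to\infty .$$
*Necessity does not require the bounds on the differences.*

*Proof.* If $n\alpha_n^2\to\infty$, the bounds on the differences give (3.1). Otherwise (3.12) holds, because $\sum_{i\le n}(t_i/t_n)^2\le n$. $\square$

Taking $\alpha_n=n^{-1/2}$ and $t_n=\log(n+1)$ shows that $o(\alpha_n^3)$ cannot be replaced by $O(\alpha_n^3)$ in (3.1). The next corollary, with $2a+b=1$, shows that the condition $o(\alpha_n^2)$ on the averaging times is sharp in the same sense.

**Corollary 3.4.** *Let $\beta_n=\delta_n=0$, and let $r_n$ and $\lambda_n$ be constants satisfying (C2).*

*(i) For every nonincreasing $\{\alpha_n\}$ satisfying (C1), there are admissible times $t_n\to\infty$ for which the selection property fails.*

*(ii) If $\alpha_n=n^{-a}$ and $t_n=\exp(n^b)$, where $a,b>0$ and $a+b<1$, then the selection property holds if and only if $2a+b<1$.*

*Proof.* Suppose that $t_n\ge(1+c\alpha_n^2)t_{n-1}$ for some $c>0$ and all $n\ge2$. Then $t_i/t_n\le(1+c\alpha_n^2)^{i-n}$ for $i\le n$. Hence $\sum_{i\le n}(t_i/t_n)^2\le1+1/(c\alpha_n^2)$, and (3.12) holds.

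For (i), take
$$t_n=\Big(1+\alpha_n^2+\frac{\alpha_n}{\alpha_1+\dots+\alpha_n}\Big)t_{n-1}.$$
These times satisfy (C4), and they tend to infinity by the Abel–Dini theorem. For (ii), condition (3.1) holds when $2a+b<1$. When $2a+b\ge1$, we have $t_n/t_{n-1}\ge1+bn^{b-1}\ge1+b\alpha_n^2$. $\square$

**Corollary 3.5.** *Let $\alpha_n=n^{-a}$ with $0<a\le1$. The following statement is true if and only if $a<1/2$.*

*Whenever $U$ is an averaged and $V$ a nonexpansive mapping of a Hilbert space, and exactly one $p\in\operatorname{Fix}U$ satisfies $\langle p-Vp,z-p\rangle\ge0$ for all $z\in\operatorname{Fix}U$, every bounded sequence (1.2) converges weakly to $p$.*

*Proof.* For $a<1/2$, apply Theorem 3.1 with $C=H$, $D=I$, $\gamma=\theta=\mu_1=1$, $\phi=V$, $B_1=I-U$, $\beta_n=\delta_n=0$ and the other data trivial. This is allowed because, by (2.1), $I-U$ is $\frac{1+c}2$-inverse strongly monotone.

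For $a\ge1/2$, use the construction in Theorem 3.2(b) with $t_n=1$ and $\beta_n=\delta_n=0$. Then (3.13) is (1.2) with $U=M_1(I-\nabla f)$ and $Vx=M_1x-q$. The Fourier multiplier $m(s)=(1-e^{-is})/(is)$ of $M_1$ satisfies $1-|m(s)|^2\ge c|1-m(s)|^2$ for some $c>0$, since both expressions are comparable to $\min\{1,s^2\}$. Thus $M_1$ and $U$ are averaged, and $\operatorname{Fix}U=\{\xi q:\xi\ge0\}$. On this ray $I-V$ equals $q$, so the unique solution is $0$. The orbit is bounded and does not converge weakly. $\square$

**Remark 3.1.** For irregular controls there is a gap between (3.1) and (3.12), and we do not characterize the selection property there. When $\Sigma$ has more than one point, Theorem 3.1 does not assert that the whole sequence converges weakly.

## References

[1] Wen M, Hu C. An iterative method for approximating the common solutions of nonexpansive semigroups, a system of variational inequalities, variational inequalities and equilibrium problems. British J. Math. Comput. Sci. 2013; 3(1): 24–43.

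[2] Moudafi A. Krasnoselski–Mann iteration for hierarchical fixed-point problems. Inverse Problems 2007; 23: 1635–1640.

[3] Yao Y, Liou YC. Weak and strong convergence of Krasnoselski–Mann iteration for hierarchical fixed point problems. Inverse Problems 2008; 24: 015015.

[4] Marino G, Xu HK. Explicit hierarchical fixed point approach to variational inequalities. J. Optim. Theory Appl. 2011; 149: 61–78.

[5] Ogura N, Yamada I. Non-strictly convex minimization over the fixed point set of an asymptotically shrinking nonexpansive mapping. Numer. Funct. Anal. Optim. 2002; 23: 113–137.

[6] Cabot A. Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization. SIAM J. Optim. 2005; 15: 555–572.

[7] Solodov M. An explicit descent method for bilevel convex optimization. J. Convex Anal. 2007; 14: 227–237.

[8] Attouch H, Czarnecki MO, Peypouquet J. Coupling forward-backward with penalty schemes and parallel splitting for constrained variational inequalities. SIAM J. Optim. 2011; 21: 1251–1274.

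[9] Baillon JB, Bruck RE. The rate of asymptotic regularity is $O(1/\sqrt n)$. In: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type. Dekker, New York; 1996: 51–81.

[10] Cominetti R, Soto JA, Vaisman J. On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. Israel J. Math. 2014; 199: 757–772.

[11] Genel A, Lindenstrauss J. An example concerning fixed points. Israel J. Math. 1975; 22: 81–86.

[12] Hundal HS. An alternating projection that does not converge in norm. Nonlinear Anal. 2004; 57: 35–61.

[13] Bauschke HH, Tung TT. Cesàro means of firmly nonexpansive iterates need not converge strongly. 2026; arXiv:2605.25491.

[14] Cianciaruso F, Marino G, Muglia L, Yao Y. A hybrid projection algorithm for finding solutions of mixed equilibrium problem and variational inequality problem. Fixed Point Theory Appl. 2010; Article ID 383740.

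[15] Shimizu T, Takahashi W. Strong convergence to common fixed points of families of nonexpansive mappings. J. Math. Anal. Appl. 1997; 211: 71–83.
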